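# Backfill: Near-Optimal Clause Orderings for Correlated Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected running time of a logic program depends on the order of its clauses. Greiner's PALO learns a locally optimal order from sample queries, without assuming that the database retrievals succeed independently. This paper asks how close any efficient method can come to the *globally* optimal order in that setting. For inference trees with $n$ unit-cost nodes, built from single-literal rules, we give a polynomial-time algorithm, BACKFILL, that is within a factor $O(\log n)$ of optimal at every depth. Unless P = NP this is best possible, already at depth two. A local optimum can be worse by a factor $\Omega(n/\log n)$, under any polynomial-size set of transformations. When rules may have conjunctive bodies, essentially no guarantee is possible: every ordering costs between $1$ and $n$, and it is NP-hard to decide whether the best costs at most $n^{\epsilon}$ or at least $n^{1-\epsilon}$. Even for these programs, the expected load on the busiest node can be minimized exactly in polynomial time.

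## 1 Introduction

A Prolog interpreter tries the clauses for a goal in the order written, and stops at the first success. Compiled Boolean expressions and database filters are evaluated in the same way. Reordering leaves the answers unchanged but can change the cost enormously, and the best order depends on which queries are common.

Choosing this order is the running example in Greiner's paper on probabilistic hill-climbing [10]. That paper allows an arbitrary distribution of queries, so different retrievals may be correlated. Since global optimization is intractable, its PALO algorithm seeks a local optimum. Intractability of the exact problem does not say how much must be given up, however. *How good an ordering can be found efficiently, and does hill-climbing find one that good?*

For a single goal whose clauses are all retrievals, the answer is known. Hill-climbing is within a factor 4 of optimal [19], and no efficient method does better [8]. To our knowledge the question has not been studied for general programs with subgoals. These raise a new difficulty: an interpreter that enters a subgoal is committed to it, and must exhaust its clauses before trying anything else.

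We answer the question for both kinds of rule considered in [10]. With single-literal bodies, the best achievable factor is $\Theta(\log n)$, and hill-climbing can miss it by a nearly linear margin. With conjunctive bodies, the best achievable factor is $n^{1-o(1)}$, which the program attains without being reordered at all.

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 presents BACKFILL, our main algorithmic result. Section 5 shows that its guarantee is optimal, compares it with hill-climbing, and then treats conjunctive rules. Section 6 examines which assumptions are needed. All proofs appear in the appendix.

## 2 Related Results

**Independent Retrievals:** When retrievals succeed independently, an optimal depth-first order can be computed from the leaves upward by sorting on ratios of cost to probability; see Simon and Kadane [21], Smith [22], and Greiner, Hayward, Jankowska and Molloy [11]. Database work on nested predicates uses the same rule [13, 16]. Greiner [9] shows that redundant rules make the search for an optimal strategy NP-hard. Our programs are trees, and the difficulty comes from correlation: the best order inside a subtree depends on which queries reach it.

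**A Single Goal:** With correlated retrievals and no subgoals, our task is min-sum set cover. The greedy rule achieves the factor 4 [8, 15, 19], as does local search by reinsertion [19], and any smaller constant is NP-hard [8]. Happach, Hellerstein and Lidbetter [14] extend the greedy analysis to many constrained ordering problems. Their theorem requires the union of two feasible prefixes to be a feasible prefix. Depth-first orders violate this condition, because two sibling subtrees cannot both be half explored. Theorem 2 shows that no constant factor is achievable for them.

**Algorithmic Ideas:** BACKFILL uses the standard charging argument for greedy set cover [4] and geometric phases of the kind used for minimum latency [2]. Theorem 5 extends the greedy exchange arguments of Lawler [17] and Rivest [20] from lists to trees. Bounding a recursion by arranging that large subproblems are seldom repeated is an idea familiar from Ehrenfeucht and Haussler [7]. The new ingredient is the combination of tentative descents with retroactive insertions, whose analysis loses nothing with the depth of the tree.

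**Monotone Circuits:** Our lower bound for conjunctive rules passes through the problem of satisfying a monotone circuit with few true inputs [1]. The published NP-hardness factors that we know for this problem are subpolynomial [5]; see [3] for an overview. We need a polynomial gap, so we prove one in Lemma 3, combining Umans's disperser encoding [23] with hashing inside a monotone circuit in the spirit of Marx [18]. That lemma is only a tool here, and we claim no priority for it.

## 3 Framework

Consider the following program, in which `t0`, …, `tr` are retrievals and `big` is an expensive subgoal that never succeeds.

```
a :- t1.   ...   a :- tr.   a :- b.
b :- t0.   b :- big.
```

If `t0` answers half of the queries, we would like to try `b` early. But every other query that enters `b` must then pay for `big`. The clauses placed before `b` should therefore be few, yet should intercept nearly all of those other queries. In a deeper program this tradeoff occurs at every level.

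In general, a program is a rooted *and-or tree* with $n$ nodes. An or-node is a goal, whose children are its clauses. An and-node is a conjunctive body, and a leaf is a retrieval. Entering node $v$ costs $f(v)>0$; for convenience we also charge for the root. A *query* assigns true or false to every leaf.

An *ordering* $\Theta$ arranges the children of each internal node in a sequence. An or-node evaluates its children in turn until one is true, and an and-node until one is false. Let $c(\Theta,q)$ be the total cost of the nodes entered on query $q$, and put

$$C(\Theta)=E_q[\,c(\Theta,q)\,],\qquad C^*=\min_\Theta C(\Theta),\qquad W=\sum_v f(v).$$

An *or-tree* has no and-nodes. Or-trees are the tree-shaped inference graphs of [10, Section 5.1], and their orderings are the depth-first strategies. A tree has *unit costs* if $f\equiv1$, in which case $1\le C(\Theta)\le W=n$ for every $\Theta$.

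Unless we mention sampling, the distribution is given as a list of queries with their probabilities, and all numbers are rationals written in binary. We write $w(v)$ for the total cost of the subtree at $v$, and $d(v)$ for the total cost of the path from the root to $v$, inclusive. The *size* of $v$ is the number of nodes in its subtree.

## 4 The BACKFILL Algorithm

We first state the guarantee, then describe the code and explain why it works.

**Theorem 1** *Given an or-tree and any distribution of queries, BACKFILL runs in deterministic polynomial time and returns an ordering $\Theta$ with*
$$C(\Theta)\ \le\ 96\left(2+\log_2\frac{W}{C^*}\right)C^*.$$
*With unit costs, the factor is $O(\log n)$, whatever the depth and branching of the tree.*

**Corollary 1** *Suppose the distribution is unknown, and let $R\ge W/C^*$; with unit costs, $R=n$ suffices. Given $\lceil 12R\ln(2\,n!/\delta)\rceil$ independent sample queries, BACKFILL returns, with probability at least $1-\delta$, an ordering with $C(\Theta)\le 288\,(3+\log_2(W/C^*))\,C^*$.*

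The algorithm tries each of a sequence of values $\theta=2^{-i}$, intended as guesses for $C^*/W$. It sets the budget $B=2\theta W$, and for a set $X$ of leaves it uses

$$u(X)=\theta+\Pr[\text{every leaf in }X\text{ is false}].$$

It builds the preorder listing of an ordering. A partial listing, called a *plan*, has the form

$$v_0,\ L_0,\ v_1,\ L_1,\ \ldots,\ v_k,\ L_k .$$

Here $v_0,\ldots,v_k$ is a path from the root, whose nodes are called *open*. Each $L_j$ lists some complete, ordered subtrees, rooted at children of $v_j$ that are not open.

The plan's *mass* $\mu$ is the value of $u$ on all leaves in the plan. We write $\mu_j$ for the value of $u$ on the leaves in $L_0,\ldots,L_j$. The *level* $\mathrm{lev}(\mu)$ is $\mu$ rounded up to an integer power of 2, so that $\mu\le\mathrm{lev}(\mu)<2\mu$.

A node $h$ is *available* if it is a child of an open node $v_j$ and is not in the plan. To *insert* $h$ is to append its whole subtree, ordered arbitrarily, to $L_j$. The *price* of this insertion is $w(h)\mu_j$, and its *gain* $\Delta(h)$ is the resulting decrease in $\mu$. We call $h$ *profitable* if

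$$w(h)\,\mu_j\ \le\ 8B\,\frac{\Delta(h)}{\mu}. \tag{1}$$

```
Algorithm BACKFILL
  For i = 0 .. floor(log2(W / f(root))) do
     θ ← 2^(-i);  B ← 2θW;  plan ← empty
     If EXPLORE(root) succeeds, record the resulting ordering
  Return the recorded ordering of least expected cost

Procedure EXPLORE(v)
  in(v) ← lev(μ)
  If d(v)·μ > 4B then Fail                                      <L1>
  Append v to the plan as an open node
  Repeat
     While some available node is profitable, insert it         <L2>
     ForEach child y of v not in the plan, smallest first, do   <L3>
        Save the plan
        If EXPLORE(y) succeeds then exit ForEach
        Else restore the saved plan
  Until no call in <L3> succeeded
  out(v) ← lev(μ)
  If w(v)·μ > 4B, or (v ≠ root and out(v) = in(v)), then Fail   <L4>
  Append the missing subtrees of v, ordered arbitrarily         <L5>
  Close v: its subtree joins the end of its parent's list, if any
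  Succeed
```

*Figure 1: Code for BACKFILL. Ties in size are broken in a fixed way.*

The code has two ways to make progress. Line ⟨L3⟩ descends into a subgoal on trial. The descent is kept only if it lowers the mass to a new level and the rest of the subgoal is then affordable (Line ⟨L4⟩). Line ⟨L2⟩ goes back and places a skipped clause at *any* open goal. Its price depends on the mass at that earlier point, while its gain is measured against the possibly much smaller mass at the end of the plan. In the example of Section 3, the algorithm can enter `b`, place `t0`, and only then decide which `ti` should precede `b`.

The analysis compares the plan with an optimal ordering. Suppose we enter $v$ and its ancestors at levels at most four times the masses with which the optimal ordering enters them. Lemma 2 shows that we also *leave* $v$ within the same factor four. Because this factor does not grow in the recursion, the call at the root succeeds. Separately, each level accounts for only $O(B)$ of the final cost, and there are $O(1+\log(1/\theta))$ levels.

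We close this section with three comments.

**N-BF1.** The ratio $W/C^*$ is the speedup of the best ordering over exhaustive search. Theorem 1 says that whenever a speedup $R\ge2$ is possible, a speedup $\Omega(R/\log R)$ can be found, however large the program.

**N-BF2.** Failed descents may be retried at every depth, which suggests an exponential running time. Trying small children first prevents this: for each $\theta$ there are at most $n^2$ calls to EXPLORE (Lemma 1).

**N-BF3.** The output can serve as PALO's initial element. With high probability PALO makes only improving moves [10, Theorem 1], so its result keeps our global guarantee and is also an $\epsilon$-local optimum.

## 5 Limits of Clause Ordering

### 5.1 Single-Literal Rules

The logarithm in Theorem 1 is necessary as soon as there is one subgoal. The proof uses the example of Section 3.

**Theorem 2** *There is a constant $\gamma>0$ such that it is NP-hard to find an ordering of cost at most $(\gamma\ln n)\,C^*$, even for unit-cost or-trees of depth two.*

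Hill-climbing loses far more at the same depth. PALO takes its set of transformations as an input, so one might hope to recover a good guarantee by choosing that set well. The next theorem covers every choice that is made before the distribution is seen, and needs no complexity assumption.

**Theorem 3** *For each $n=8s+3$, $s\geq 1$, there is a unit-cost or-tree of depth two with $n$ nodes and the following property. For every ordering $\Theta$ and every set of at most $b$ neighboring orderings, where $b\ge2$, there is a distribution under which no neighbor is cheaper than $\Theta$, and yet*
$$C(\Theta)\ \ge\ \frac{n}{64\ln b+48}\;C^*.$$

Started at this $\Theta$, PALO returns $\Theta$ with probability at least $1-\delta$. To match Theorem 1, its neighborhoods would need size $2^{\Omega(n/\log n)}$.

### 5.2 Conjunctive Rules

Note N-EFF1 of [10] extends inference graphs to rules with several literals in the body. For these programs, one cannot efficiently tell whether reordering removes almost all of the work or almost none of it.

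**Theorem 4** *Fix $0<\epsilon<1/2$. Given a unit-cost and-or tree, an initial ordering, and the uniform distribution on a list of queries, it is NP-hard to distinguish the following cases:*

1. *some ordering, differing from the initial one only at or-nodes, costs at most $n^{\epsilon}$ on every query;*
2. *every ordering has expected cost at least $n^{1-\epsilon}$.*

*This holds for trees whose depth is bounded by a constant depending only on $\epsilon$.*

The reduction gives one goal a clause for each node of a monotone circuit. Placing a clause early asserts that the corresponding node is true, and an unjustified assertion sends some query into a large subtree. This encoding alone gives a small exponent, because each constraint needs its own large subtree and is tested by only a small fraction of the queries. We therefore nest the construction inside itself, and let one query test all nested copies at once. The gaps multiply, while the overhead in size and in probability is paid only once.

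**N-AND1.** The theorem applies whether the optimizer may reorder only clauses, or literals within bodies as well.

**N-AND2.** The hard distributions are easy to sample. Theorems 2 and 4 therefore also apply to polynomial-time learners that output orderings, unless NP $\subseteq$ BPP.

### 5.3 Minimizing the Peak Load

Define the *load* of node $v$ to be $f(v)\Pr[v\text{ is entered}]$, so that $C(\Theta)$ is the sum of the loads. If the nodes are served by separate processors, the largest load determines the throughput. This objective is tractable for every and-or tree.

**Theorem 5** *For any and-or tree, costs and distribution, an ordering that minimizes the largest load can be found in polynomial time. It satisfies $C(\Theta)\le n\,C^*$. Both statements remain true if the orders at some nodes are prescribed.*

The factor $n$ is trivial for unit costs but not for general costs. By Theorem 4, its exponent is optimal.

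## 6 Conclusion

### 6.1 Other Variants

Theorem 1 assumes that no clause tests a condition before calling its subgoal, and its factor depends on the numerical costs. Neither feature can be removed.

**Theorem 6** *(a) For some $\gamma>0$, it is NP-hard to approximate $C^*$ within $n^\gamma$ on unit-cost trees in which every and-node consists of one retrieval and one subgoal.*

*(b) For every $\epsilon>0$, it is NP-hard to approximate $C^*$ within $n^{1-\epsilon}$ on or-trees with general costs, even when $\log(W/C^*)=O(n\log n)$.*

On or-trees, Theorems 1 and 5 together give the factor $O(\min\{n,\ \log(2W/C^*)\})$. By part (b), neither term can be replaced by its $(1-\epsilon)$-th power.

### 6.2 Limitations

Our algorithms concern tree-shaped programs and ground queries. They do not handle shared subgoals, recursion, or strategies that interleave subgoals. They also need the value of every leaf on each training query, so they cannot learn just by watching the program run. Finally, we have not optimized the constant in Theorem 1, and we do not know the best coefficient of $\log n$.

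### 6.3 Contributions

We have determined how well the clauses of a tree-shaped program can be ordered when nothing is assumed about the distribution of queries (Table 1). Local search is the best possible method for a single goal. With single-literal subgoals, a logarithmic factor is achievable and optimal, but local search does not achieve it. With conjunctive bodies, the expected cost admits essentially no guarantee, although the peak load can still be minimized exactly.

| Program | Achievable factor | NP-hard factor |
|---|---|---|
| One goal (known [8, 19]) | $4$ | $4-\epsilon$ |
| Or-tree, unit costs | $O(\log n)$ | $\Omega(\log n)$ |
| Or-tree, general costs | $O(\min\{n,\log(2W/C^*)\})$ | $(1-\epsilon)$-th power of either term |
| And-or tree, unit or general costs | $n$ | $n^{1-\epsilon}$ |
| And-or tree, peak load | $1$ | none |

*Table 1: Summary of Results*

## A Proofs

### A.1 The algorithms

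**Lemma 1** *Suppose a procedure, called at a node $v$, repeatedly scans the unplaced children of $v$ from smallest to largest and calls itself on each. A scan ends at the first success, which places that child. The procedure stops scanning after a scan with no success. Then a call at a node of size $n_v$ generates at most $n_v^2$ calls, including itself.*

**Proof:** Number the children $y_1,y_2,\ldots$ in the reverse of the scanning order, so their sizes satisfy $n_1\ge n_2\ge\cdots$. A scan that calls $y_j$ either places one of $y_1,\ldots,y_{j-1}$, or is the last scan to call $y_j$. Hence $y_j$ is called at most $j$ times. Since $jn_j\le n_v-1$, induction bounds the number of calls by
$$1+\sum_j j\,n_j^2\ \le\ 1+(n_v-1)\sum_j n_j\ \le\ n_v^2. \qquad\Box$$

Now fix $i=\lfloor\log_2(W/C^*)\rfloor$ and $\theta=2^{-i}$. BACKFILL tries this value, because $f(\mathrm{root})\le C^*\le W$. We have $C^*\le\theta W<2C^*$.

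In an or-tree, a node is entered exactly when all leaves before it in preorder are false. Every ordering therefore satisfies

$$\sum_x f(x)\,u(\text{leaves before }x)\ =\ C(\Theta)+\theta W. \tag{2}$$

Fix an optimal ordering $\Theta^*$. Let $U(x)$ be the value of $u$ on the leaves before $x$ in $\Theta^*$. Let $U^+(x)$ be its value on those leaves together with the leaves in the subtree of $x$. By (2), $\sum_x f(x)U(x)\le B$. Since $U$ is nonincreasing along the preorder, it follows that

$$d(v)\,U(v)\le B \qquad\text{and}\qquad \sum_{h\in H}w(h)\,U^+(h)\le B \tag{3}$$

for every node $v$ and every set $H$ of nodes with disjoint subtrees.

Say that a call EXPLORE($v$) is *good* if $\mathrm{in}(v)\le4U(v)$ and the call that made it, if any, is good.

**Lemma 2** *A good call EXPLORE($v$) passes Line ⟨L1⟩, and reaches Line ⟨L4⟩ with $\mathrm{out}(v)\le4U^+(v)$ and $w(v)\mu\le4B$.*

**Proof:** We use induction on the height of $v$. Line ⟨L1⟩ is passed because $d(v)\mu\le4d(v)U(v)\le4B$. The bound on $w(v)\mu$ follows from the bound on $\mathrm{out}(v)$ and (3). Suppose, then, that the Repeat loop ends at a level $\ell>4U^+(v)$. Let $v_0,\ldots,v_k=v$ be the open nodes. In the current plan no node is profitable, and every child of $v$ outside the plan has just failed when called on this same plan.

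*Step 1: we find a node $y$ with $4U^+(y)<\ell$ whose whole subtree is in the plan.* If $v$ is a leaf, take $y=v$. Otherwise let $y$ be the first child of $v$ in $\Theta^*$ with $4U^+(y)<\ell$. It exists because the last child has the same value of $U^+$ as $v$. We have

$$\ell\le4U(y). \tag{4}$$

Indeed, if $y$ is the first child then $\ell\le\mathrm{in}(v)\le4U(v)=4U(y)$. Otherwise $U(y)$ equals $U^+$ of the preceding child, and (4) follows from the choice of $y$.

If $y$ were outside the plan, the last scan would have called it with $\mathrm{in}(y)=\ell$, and this call would be good by (4). By induction it would reach Line ⟨L4⟩ within budget and with $\mathrm{out}(y)\le4U^+(y)<\mathrm{in}(y)$, so it would have succeeded. Hence $y$ is in the plan. As $y$ is not open, its whole subtree is there.

*Step 2: we find a profitable node.* Consider the siblings that precede one of $v_1,\ldots,v_k,y$ in $\Theta^*$. Their subtrees are disjoint and contain all leaves before $y$ in $\Theta^*$. Each of these siblings is either complete in the plan or available. Let $H$ be the set of available ones.

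Suppose $h\in H$ is a sibling of $v_{j+1}$. The lists $L_0,\ldots,L_j$ have only grown since $v_{j+1}$ was opened, so
$$\mu_j\le\mathrm{in}(v_{j+1})\le4U(v_{j+1})\le4U^+(h).$$
If instead $h$ is a sibling of $y\ne v$, then (4) gives $\mu_k=\mu\le4U(y)\le4U^+(h)$. By (3), the prices of the nodes in $H$ sum to at most $4B$.

Inserting all of $H$ would put into the plan every leaf counted by $U^+(y)$. This would reduce the mass to at most $U^+(y)<\ell/4<\mu/2$. By the union bound, $\sum_{h\in H}\Delta(h)>\mu/2$. If (1) failed for every $h\in H$, the prices would sum to more than $4B$. So some node is profitable, a contradiction. $\Box$

**Proof of Theorem 1:** Lemma 1 bounds the number of calls for each $\theta$. Each call makes at most $n$ insertions and $n$ scans of its own, and the number of values of $\theta$ is polynomial in the input length. The running time is therefore polynomial.

For the $\theta$ fixed above, the call at the root is good, since initially $\mu=1+\theta=U(\mathrm{root})$. By Lemma 2 it succeeds, producing an ordering $\Theta$. We bound the left side of (2) for this ordering.

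Consider only the operations that are never undone. They add each node to the plan exactly once, and never change the relative order of nodes already present. Along them $\mu$ is nonincreasing and lies in $[\theta,1+\theta]$, so it takes at most $i+2$ levels.

Suppose these operations open $v$ and later $v'$, and neither node is an ancestor of the other. Both calls succeeded, so Line ⟨L4⟩ gives
$$\mathrm{in}(v)>\mathrm{out}(v)\ge\mathrm{in}(v')>\mathrm{out}(v').$$
Hence the opened nodes with a given value of $\mathrm{in}$ lie on one path from the root. The same holds for $\mathrm{out}$. We now divide the terms of (2) according to how the node entered the plan.

*Insertions (Line ⟨L2⟩).* The nodes of an inserted subtree contribute at most its price. Using (1) and $\Delta/\mu\le\ln\frac{\mu}{\mu-\Delta}$, all insertions together contribute at most
$$8B\ln\frac{1+\theta}{\theta}\le8B(i+2).$$

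*Openings.* The nodes opened at level $\ell$ contribute at most $\ell\,d(v)$, where $v$ is the deepest of them. By Line ⟨L1⟩ and $\ell<2\mu$, this is at most $8B$.

*Completions (Line ⟨L5⟩).* The nodes appended by calls with $\mathrm{out}=\ell$ all lie below the highest node $v$ of such a call. They contribute at most $\ell\,w(v)$, which is at most $8B$ by Line ⟨L4⟩.

Summing over levels gives $C(\Theta)\le24B(i+2)$. The theorem follows because $B<4C^*$. $\Box$

**Proof of Corollary 1:** Let $\hat C$ denote the average cost on the $m$ samples. Each $c(\Theta,q)/W$ lies in $[0,1]$ and has mean at least $1/R$. The multiplicative Chernoff bound gives
$$\Pr\big[\,|\hat C(\Theta)-C(\Theta)|>C(\Theta)/2\,\big]\le2e^{-m/(12R)}.$$
There are at most $n!$ orderings, so with probability at least $1-\delta$ none deviates this much. Then $C^*/2\le\hat C^*\le3C^*/2$, and $C(\Theta)\le2\hat C(\Theta)$ for all $\Theta$. Now apply Theorem 1 to the empirical distribution. $\Box$

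**Proof of Theorem 5:** Fix a bound $\lambda$. Call an ordering of the subtree at $v$ *feasible for* a set $Q$ of queries if every load in that subtree is at most $\lambda$ when exactly the queries in $Q$ enter $v$. (Probabilities are not renormalized.) An ordering feasible for $Q$ is feasible for every subset of $Q$.

Say that a child *settles* a query if it is true on that query and its parent is an or-node, or false and its parent is an and-node. This does not depend on the ordering.

The procedure FIT$(v,Q)$ fails if $f(v)\Pr[Q]>\lambda$. Otherwise it scans the unplaced children $y$ as in Lemma 1, calling FIT$(y,Q')$, where $Q'$ consists of the queries in $Q$ that no placed child settles. A successful child is placed next, with the ordering returned for it. The procedure succeeds when all children are placed, and fails if a scan places none.

Any ordering returned is feasible. Conversely, suppose some ordering $\Theta$ is feasible for $Q$. During any scan, let $y$ be the first child in $\Theta$ that is still unplaced. All its predecessors in $\Theta$ are placed, so $Q'$ is a subset of the queries that enter $y$ under $\Theta$. By induction on height, FIT$(y,Q')$ succeeds if it is called. Thus every scan places a child, and FIT$(v,Q)$ succeeds.

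At a node whose order is prescribed, each scan tries only the next child. The same argument applies, and each child is called at most once.

By Lemma 1, we can decide feasibility at the root in polynomial time. All loads are at most $W$ and share a denominator of polynomial bit length, so binary search finds the least feasible bound $\lambda^*$. Every load of a cost-optimal ordering is at most $C^*$, so $\lambda^*\le C^*$. The ordering found therefore costs at most $n\lambda^*\le nC^*$. $\Box$

### A.2 Lower bounds at depth two

**Proof of Theorem 2:** For some constant $\gamma'>0$, set cover is NP-hard to approximate within $\gamma'\ln N$, where $N$ is the size of the instance [6]. Take an instance with $m$ elements and $r$ sets, whose smallest cover has size $k$.

Give the root one leaf for each set, and one further child $v$. The children of $v$ are a leaf $t_0$ and $mr$ leaves that are always false. With probability $1/2$, only $t_0$ is true. For each element, with probability $1/(2m)$, the true leaves are the sets containing that element.

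Placing a smallest cover first, and then $v$ with $t_0$ first, shows that $C^*\le k+3\le4k$.

Conversely, any ordering $\Theta$ yields a cover of size at most $2C(\Theta)$. If the sets before $v$ form a cover, use them: the query for $t_0$ enters them all. Otherwise some element's query enters all of $v$, so $C(\Theta)\ge r/2$, and we may use all $r$ sets.

A factor $\alpha$ for orderings thus gives a factor $8\alpha$ for set cover, and $n=mr+r+3$ is polynomial in $N$. $\Box$

**Proof of Theorem 3:** The root has two children, each with $4s$ leaves. Let $v$ be the child that $\Theta$ tries first, and $v'$ the other. Put $k=\lceil4\ln b\rceil$, and choose leaves $x_1,\ldots,x_k$ of $v'$ independently and uniformly.

These choices define a distribution in which each query has two true leaves. One is uniform among the $s$ leaves of $v$ that come first in $\Theta$. The other is $x_j$, for a uniform index $j$.

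We have $C(\Theta)=2+(s+1)/2$, and no ordering that starts with $v$ is cheaper. An ordering that starts with $v'$ costs 2 plus the average position of the $x_j$ among the leaves of $v'$. Over the choice of the $x_j$, this average has mean $(4s+1)/2$. By Hoeffding's inequality it is below $(s+1)/2$ with probability at most $e^{-2k(3/8)^2}<1/b$. Hence for some choice of the $x_j$, no neighbor is cheaper than $\Theta$.

Placing $v'$ and the $x_j$ first gives $C^*\le k+2\le4\ln b+3$, while $C(\Theta)\ge n/16$. $\Box$

### A.3 Lower bounds from monotone circuits

A *monotone circuit* has binary AND and OR gates and no constants. Its *nodes* are its inputs and gates. We identify an assignment with its set of true inputs.

**Lemma 3** *For every $0<\eta<1$ there are a constant $\kappa$ and a polynomial-time map from CNF formulas $\varphi$ to an integer $K\ge|\varphi|$ and a monotone circuit $\Phi$ with $M$ inputs and $\sigma$ nodes, where $K\le M\le K^{1+\eta}$ and $\sigma\le K^\kappa$, such that:*

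1. *if $\varphi$ is satisfiable, then $\Phi$ accepts a set of size at most $K^\eta$;*
2. *otherwise, every set accepted by $\Phi$ has size at least $K$.*

**Proof:** We use the following consequence of the expander construction of Guruswami, Umans and Vadhan [12]. For every constant $\alpha>0$ and all $2\le K\le N$, there is a map $\Gamma:[N]\times[D]\to[M]$, computable in time polynomial in $\log N$, with
$$D=O\big((\log N\log K)^{1+1/\alpha}\big),\qquad M\le D^2K^{1+\alpha},$$
such that $|\Gamma(S\times[D])|\ge|S|$ whenever $|S|\le K$.

*Parameters.* Add dummy variables so that the number $\nu$ of variables is sufficiently large and at least $|\varphi|$. Identify the binary strings of length at most $\nu$ with distinct elements of $[N]$, where $N=2^{\nu+1}$. Take $\alpha=\eta/2$, $c_0=2+2/\eta$, and $K=\nu^{\lceil4c_0/\eta\rceil}$. For large $\nu$ we have $K\le N$ and $D\le\nu^{c_0}$. Hence $K\le M\le K^{1+\eta}$ and $\nu D\le K^\eta$.

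Given $z\subseteq[M]$, call a nonempty string $x$ *live* if $\Gamma(x,y)\in z$ for all $y\in[D]$. If $|z|<K$, then fewer than $K$ strings are live.

Choose a prime $p$ with $\nu K^2<p\le2\nu K^2$. For $s\in\mathbb F_p$, let $h_s(x)=\sum_jx_js^j$. Two distinct strings of the same length collide for at most $\nu$ values of $s$. So if $|z|<K$, some $h_s$ is injective on the live strings of each length.

*The circuit.* A *register* of length $i$ has a wire $(j,b)$ for each $j\le i$ and $b\in\{0,1\}$. It *holds* $x$ if exactly the wires $(j,x_j)$ are on, *contains* $x$ if at least those wires are on, and is *empty* if no wire is on. A register of length zero always holds the empty string.

Let $F$ be a predicate on $i$-bit strings with a Boolean circuit of polynomial size. Pushing negations to the inputs gives a polynomial-size monotone circuit $[F]$ on a register, which outputs $F(x)$ when the register holds $x$. For $i\ge1$ it outputs 0 on an empty register. For $i=0$ we temporarily allow $[F]$ to be a constant.

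We build a register $Y[i,s,a]$ of length $i$ for all $0\le i\le\nu$ and $s,a\in\mathbb F_p$. Wire $(j,b)$ of $Y[i+1,s,a']$ is

$$\bigvee_{a\in\mathbb F_p}\ \bigvee_{e\in\{0,1\}}\left(\big[h_s(xe)=a'\text{ and }(xe)_j=b\big]\ \wedge\bigwedge_{y\in[D]}\ \bigvee_{r\in[M]}\Big(z_r\wedge\big[\Gamma(xe,y)=r\big]\Big)\right).$$

Here the bracketed predicates of $x$ are evaluated on $Y[i,s,a]$, and $xe$ is $x$ followed by the bit $e$. Informally, each $s$ runs a breadth-first search over live prefixes and stores them in a hash table. The output is

$$\bigwedge_s\bigvee_a\,[\varphi]\big(Y[\nu,s,a]\big).$$

The circuit has size $K^{O(1)}$ and can be built in polynomial time.

*Satisfiable case.* Let $x$ satisfy $\varphi$, and let $z$ consist of the values of $\Gamma$ on the nonempty prefixes of $x$. Then $|z|\le\nu D$. By induction and monotonicity, for every $s$, each prefix $x'$ of $x$ is contained in $Y[\,|x'|,s,h_s(x')\,]$. So the output is 1.

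*Unsatisfiable case.* Let $|z|<K$, and fix an $s$ for which $h_s$ is injective on the live strings of each length. We claim that for $i\ge1$, each $Y[i,s,a']$ is empty or holds a live string. By induction, its wires are turned on exactly by the live strings with hash $a'$ that extend a string held at length $i-1$. There is at most one such string, which proves the claim. No string satisfies $\varphi$, so the output is 0.

Finally, take the OR of the output with the conjunction of all inputs. Both conclusions are preserved, since $M\ge K$. The circuit now accepts $[M]$. It rejects $\emptyset$, for which all registers of positive length are empty. Its constants can therefore be eliminated. $\Box$

We may assume that the output $o$ of $\Phi$ is a gate and comes last in topological order. Give a gate $g=g_1\wedge g_2$ the two *requirements* $(g,\{g_1\})$ and $(g,\{g_2\})$. Give a gate $g=g_1\vee g_2$ the single requirement $(g,\{g_1,g_2\})$.

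Call a set $E$ of nodes *justified* if it meets $A$ for every requirement $(g,A)$ with $g\in E$. The true nodes under any assignment form a justified set. Conversely, if a justified set contains $o$, then $\Phi$ accepts its set of inputs, by induction in topological order.

**Proof of Theorem 4:** Apply Lemma 3 with $\eta=\epsilon/4$, and write $k=K^\eta$.

*Gadgets.* The tree $\mathrm{Sink}(\beta)$ is an or-node with $\beta$ leaves that are always false. A *switch* around a tree $X$ is
$$S(X)=\mathrm{and}\big(e_1,\ \mathrm{or}(e_2,X)\big),$$
where $e_1,e_2$ are new leaves. A query sets a switch in one of three ways:

- *off*: $e_1$ is false, so the switch is false;
- *on*: $e_1$ and $e_2$ are true, so the switch is true;
- *through*: $e_1$ is true and $e_2$ is false, so the switch has the value of $X$.

Every ordering that enters a switch set to *through* also enters $X$. In the order written, a switch costs at most 4, plus the cost of $X$ when it is set to *through*. The initial ordering is the order written.

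*Trees.* Let $I_0$ be a single leaf. For $t\ge1$, let $I_t$ be an or-node with one child $P_g$ for each node $g$ of $\Phi$:

$$P_g=\begin{cases}S(\mathrm{Sink}(K^t))&\text{if }g\text{ is a gate},\\[2pt] \mathrm{and}\big(S(I_{t-1}),\ S(\mathrm{Sink}(K^t))\big)&\text{if }g\text{ is an input}.\end{cases}$$

All copies are disjoint. We say that $P_g$ is on, or off, when its one or two displayed switches all are.

*Queries.* The list $Q_0$ contains one query, which makes the leaf true. In each query of $Q_t$, the child $P_o$ is on, the other children are off, and all unspecified leaves are false, with the following exceptions.

(i) For each requirement $(g,A)$ there is a query in which the switch of $P_g$ is *through* and $P_{g'}$ is on for every $g'\in A$.

(ii) There is one query in which the second switch of every input child is *through*.

(iii) For each $q\in Q_{t-1}$ there is a query in which the first switch of every input child is *through*, and every copy of $I_{t-1}$ receives $q$.

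In queries of types (ii) and (iii), $P_o$ is the only true child of the root. For $t\ge1$ we have $|Q_t|\le1+2\sigma t\le3\sigma t$, and $I_t$ has depth $4t+1$. Its size satisfies $n_t\le1+\sigma(10+K^t)+Mn_{t-1}$, and so
$$K^t\le n_t\le13\,\sigma t\,M^t.$$

*Satisfiable case.* Fix an accepted set of at most $k$ inputs. At the root, place the children for these inputs first. Follow them by the children for the true gates in topological order, ending with $P_o$, and then by the rest. Order every copy of $I_{t-1}$ in the same way, and change nothing else.

Consider the query for a requirement $(g,A)$. If $g$ is true, then some member of $A$ is true, and its child stops the query before $P_g$. If $g$ is false, then $P_o$ is on and precedes $P_g$. The query of type (ii) enters no second switch, because the first switches are off. Queries of type (iii) have every displayed sink switched off.

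Thus every query stops no later than $P_o$, enters none of the displayed sinks, and enters at most $k$ copies of $I_{t-1}$. The largest cost $y_t$ of a query satisfies $y_t\le10\sigma+k\,y_{t-1}$ with $y_0=1$. Hence $y_t\le11\,\sigma t\,k^t$.

*Unsatisfiable case.* We show by induction that every ordering of $I_t$ satisfies
$$\sum_{q\in Q_t}c(\Theta,q)\ge K^t.$$
This is clear for $t=0$. For $t\ge1$, let $E$ be the set of $g$ such that $P_g$ comes no later than $P_o$.

If $E$ is not justified, then some requirement $(g,A)$ has $g\in E$ and $A\cap E=\emptyset$. Its query reaches $P_g$ and pays at least $K^t$ in the sink.

If some input in $E$ has its second switch ordered first, then the query of type (ii) pays at least $K^t$ there.

Otherwise $E$ contains at least $K$ inputs, each with its first switch ordered first. Every query of type (iii) then enters all of their copies of $I_{t-1}$. By induction each copy contributes at least $K^{t-1}$ to the sum, which proves the claim.

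*The gap.* Fix the constant $t=\lceil(\kappa+1)/\eta\rceil$, and pad $\varphi$ so that $K\ge13t$. Then $13\sigma t\le K^{\eta t}$, and $n=n_t$ satisfies $K^t\le n\le K^{(1+2\eta)t}$. In particular, the reduction takes polynomial time.

In the satisfiable case, every query costs at most $K^{2\eta t}\le n^\epsilon$. In the unsatisfiable case, every ordering has expected cost at least
$$\frac{K^t}{3\sigma t}\ \ge\ K^{(1-\eta)t}\ \ge\ n^{1-3\eta}\ \ge\ n^{1-\epsilon}.\qquad\Box$$

**Proof of Theorem 6:** (a) Take $\eta=1/2$ and $k=K^{1/2}$. Use an or-node with a child $P_g=S(\mathrm{Sink}(K\sigma^2))$ for each gate and $P_g=S(\mathrm{Sink}(\sigma^2))$ for each input. The queries, all equally likely, are those of type (i) and one more. In the extra query $P_o$ is on, the other gate children are off, and every input switch is *through*. There are at most $2\sigma$ queries.

If $\varphi$ is satisfiable, the ordering used above has total cost at most $2\sigma(1+4\sigma)+k(\sigma^2+1)\le12k\sigma^2$. Otherwise, for any ordering, either $E$ is not justified and some query enters a gate's sink, or the extra query enters at least $K$ input sinks. In both cases the total cost is at least $K\sigma^2$. The gap is $K^{1/2}/12$, and $n=K^{O(1)}$.

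(b) We may assume $\epsilon<1/2$. Take $\eta$, $k$ and $t$ as in the proof of Theorem 4. Let $\Phi^1=\Phi$, and obtain $\Phi^{j+1}$ by substituting disjoint copies of $\Phi^j$ for the inputs of $\Phi$. The least size of a set accepted by $\Phi^t$ is the $t$-th power of that for $\Phi$. Number the nodes of $\Phi^t$ topologically as $1,\ldots,\tau$, with the output last. Then $K^t\le\tau\le(1+\sigma t)M^t$.

Define or-trees
$$J_{\tau+1}=a_{\tau+1},\qquad J_j=\mathrm{or}\big(a_j,\ \mathrm{or}(s_j,J_{j+1})\big),$$
where the $a_j$ and $s_j$ are leaves. Our tree is $J_1$, which has $n=4\tau+1$ nodes. Put $\rho=2\tau^2n$. Leaf $a_j$ costs $\rho^j$, and all other nodes cost 1. Thus $C^*\ge1$ and $\log W=O(n\log n)$.

There are at most $2\tau$ queries, with probabilities proportional to the weights below.

| Query | Index | True leaves | Weight |
|---|---|---|---|
| input $j$ | $j$ | $s_j$ | $\rho^{-j}$ |
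| requirement $(j,A)$ | $j$ | $s_j$, and $a_{j'}$ for $j'\in A$ | $\tau\rho^{-j}$ |
| final | $\tau+1$ | $a_\tau$ | $\tau\rho^{-\tau-1}$ |

Call $j\le\tau$ *selected* if $a_j$ precedes its sibling.

If $\varphi$ is satisfiable, select the true nodes under a smallest accepted set, and put each $s_j$ before its sibling. A query of index $j$ then enters no $a_{j'}$ with $j'\ge j$, except that the query of a selected input $j$ enters $a_j$. Apart from this exception, the query costs at most $n\rho^{j-1}$. The weighted total is therefore at most $k^t+2\tau\cdot\tau n/\rho=k^t+1$.

Now suppose $\varphi$ is unsatisfiable, and take any ordering. If $\tau$ is not selected, the final query enters $a_{\tau+1}$. If a selected gate $j$ has a requirement with no selected member, the query for that requirement enters $a_j$. Either event contributes at least $\tau\ge K^t$. Otherwise the selected nodes form a justified set containing the output. At least $K^t$ inputs are then selected, and the query of each contributes at least 1.

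Since $n\le13\sigma tM^t\le K^{(1+2\eta)t}$, the gap $K^t/(k^t+1)$ is at least $n^{1-3\eta}/2$. This exceeds $n^{1-\epsilon}$ for large $n$. $\Box$

## References

[1] M. Alekhnovich, S. Buss, S. Moran, and T. Pitassi. Minimum propositional proof length is NP-hard to linearly approximate. *Journal of Symbolic Logic*, 66(1), 2001.

[2] A. Blum, P. Chalasani, D. Coppersmith, B. Pulleyblank, P. Raghavan, and M. Sudan. The minimum latency problem. In *Proceedings of STOC*, 1994.

[3] E. Chlamtáč, Y. Makarychev, and A. Vakilian. Approximating red-blue set cover and minimum monotone satisfying assignment. arXiv:2302.00213, 2023.

[4] V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4(3), 1979.

[5] I. Dinur and S. Safra. On the hardness of approximating label-cover. *Information Processing Letters*, 89(5), 2004.

[6] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *Proceedings of STOC*, 2014.

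[7] A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. *Information and Computation*, 82(3), 1989.

[8] U. Feige, L. Lovász, and P. Tetali. Approximating min sum set cover. *Algorithmica*, 40(4), 2004.

[9] R. Greiner. Finding the optimal derivation strategy in a redundant knowledge base. *Artificial Intelligence*, 50(1), 1991.

[10] R. Greiner. PALO: A probabilistic hill-climbing algorithm. *Artificial Intelligence*, 84(1–2), 1996.

[11] R. Greiner, R. Hayward, M. Jankowska, and M. Molloy. Finding optimal satisficing strategies for and-or trees. *Artificial Intelligence*, 170(1), 2006.

[12] V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 56(4), 2009.

[13] M. Z. Hanani. An optimal evaluation of Boolean expressions in an online query system. *Communications of the ACM*, 20(5), 1977.

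[14] F. Happach, L. Hellerstein, and T. Lidbetter. A general framework for approximating min sum ordering problems. arXiv:2004.05954, 2020.

[15] H. Kaplan, E. Kushilevitz, and Y. Mansour. Learning with attribute costs. In *Proceedings of STOC*, 2005.

[16] A. Kim, A. M. Ileri, and S. Madden. Optimizing query predicates with disjunctions for column stores. arXiv:2002.00540, 2020.

[17] E. L. Lawler. Optimal sequencing of a single machine subject to precedence constraints. *Management Science*, 19(5), 1973.

[18] D. Marx. Completely inapproximable monotone and antimonotone parameterized problems. *Journal of Computer and System Sciences*, 79(1), 2013.

[19] K. Munagala, S. Babu, R. Motwani, and J. Widom. The pipelined set cover problem. In *Proceedings of ICDT*, 2005.

[20] R. L. Rivest. Learning decision lists. *Machine Learning*, 2(3), 1987.

[21] H. A. Simon and J. B. Kadane. Optimal problem-solving search: All-or-none solutions. *Artificial Intelligence*, 6, 1975.

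[22] D. E. Smith. Controlling backward inference. *Artificial Intelligence*, 39(2), 1989.

[23] C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. In *Proceedings of FOCS*, 1999.
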